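# Phase Robustness to Diagonal Perturbations: A Sharp Certification Exponent for Well-Conditioned Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structured phase index $\psi$ of Woolcock and Schmid is the analogue of the structured singular value for phase-bounded perturbations: $\pi-\psi$ is the phase margin of a matrix. It is estimated by a multiplier upper bound $\overline\psi$, computed from linear matrix inequalities. We ask how small $\psi$ must be before this bound, or any efficient replacement, is sure to certify a margin.

For complex $n\times n$ matrices of bounded condition number, and diagonal perturbations with independent entries, we show that the answer is $1/n$, up to factors $n^{o(1)}$. For fixed $\delta>0$, the condition $\psi<n^{-1-\delta}$ forces $\overline\psi\le C\psi^c$, with $C,c>0$ independent of $n$. In contrast, we construct such matrices with $\psi=O(1/n)$ and $\overline\psi=\pi$. Distinguishing $\psi\le n^{-1+\delta}$ from $\psi=\pi$ is NP-hard at bounded condition number. Thus, unless P = NP, no polynomial-time test improves on the exponent attained by the multiplier bound.

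## I. Introduction

We consider the feedback interconnection of a stable $n\times n$ linear time-invariant plant $G$ with a stable diagonal perturbation $\Delta$. Robust stability is analysed one frequency at a time. With $A=G(j\omega)$, the task is to show that $I+AB$ is invertible for every permitted value $B$ of $\Delta(j\omega)$.

For gain-bounded perturbations the exact measure is the structured singular value $\mu$ of Doyle [1]. Its $D$-scaling upper bound is exact for three blocks, but Treil [2] showed that the ratio of the bound to $\mu$ is unbounded as $n$ grows. Computing complex $\mu$ is NP-hard [3]. So are the related problems of detecting singularity under interval perturbations [4] and under positive diagonal perturbations [5].

Phase information was added to $\mu$-analysis in [6]. The matrix phases of [7] led to the small phase theorem [8], which treats unstructured perturbations. Converse results on multipliers appear in [9], and a phase radius for a single real perturbation is studied in [10]. Woolcock and Schmid [11] defined the structured phase index $\psi$ and bounded it by a quantity $\overline\psi$, computed from linear matrix inequalities (LMIs). Their stability theorems certify a phase margin of $\pi-\overline\psi$, whereas the true margin at that frequency is $\pi-\psi$.

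The closest earlier result on the accuracy of this bound comes from algebra. If $\psi(A)=0$, then $\det(\operatorname{diag}(x)+A)$ is a real stable polynomial. Al Ahmadieh and Vinzant [12] proved that, if this polynomial is also irreducible, then $A$ is diagonally similar to a Hermitian matrix. The reducible case is treated in [13]. These results use exact factorizations, and give no estimate when $\psi(A)$ is small but positive.

In this paper we determine how far that rigidity extends for well-conditioned complex matrices and diagonal perturbations. Theorem 1 shows that a small index below $n^{-1-\delta}$ places $A$, after diagonal scaling, close to a positive definite matrix in operator norm. The multiplier bound then certifies almost the whole margin. Theorem 2 shows that at $n^{-1+\delta}$ it is NP-hard to certify any margin. Theorem 3 gives explicit matrices with true margin $\pi-O(1/n)$ and certified margin zero.

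The paper is organised as follows. Section II formulates the problems, and Section III collects preliminaries. Section IV constructs the diagonal scalings needed for Theorem 1. Section V constructs a positive definite network that compresses the phases of many independent perturbations. Section VI proves the main results, and Section VII presents the example. The Appendix states the published results that we use.

*Notation:* We write $j=\sqrt{-1}$, $\angle z\in(-\pi,\pi]$, and $\mathbf{sec}(\alpha,\beta)=\{re^{j\vartheta}:r\ge0,\ \alpha\le\vartheta\le\beta\}$. For a square matrix, $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/2j$. Its spectral norm is $\|A\|$, its spectral radius is $\rho(A)$, and its numerical range is $W(A)$. For invertible $A$ we put
$$\kappa(A):=\rho(A)\rho(A^{-1})\le\|A\|\|A^{-1}\|.$$
A *scaling* of $A$ is a matrix $DAD^{-1}$ with $D$ positive diagonal. The entrywise product is denoted by $\circ$, and the all-ones vector by $\mathbf 1$.

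## II. Problem Formulation

The *phase index* of a matrix is $\phi(A):=\sup\{|\angle z|:0\ne z\in W(A)\}$, with $\phi(0)=0$. We use the structure consisting of $n$ independent $1\times1$ blocks throughout.

**Definition 1** ([11]). The *structured phase index* of an invertible $A\in\mathbb C^{n\times n}$ is
$$\psi(A):=\pi-\inf\{\phi(B): B\text{ diagonal},\ \det(I+AB)=0\}.$$
Its *multiplier bound* $\overline\psi(A)$ is the infimum of those $\alpha\in[0,\pi)$ for which some invertible diagonal $D$ satisfies
$$\phi(D)\le\max(0,\alpha-\pi/2),\qquad \phi(AD)+\phi(D)<\alpha.\tag{1}$$
If there is no such $\alpha$, then $\overline\psi(A)=\pi$.

**Problem 1.** For which exponents $a$ does $\psi(A)\le n^{-a}$ force $\overline\psi(A)\to0$ as $n\to\infty$, uniformly over matrices of bounded condition number?

**Problem 2.** Can another polynomial-time test succeed for a larger range of exponents?

## III. Mathematical Preliminaries

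We use three elementary properties.

**(P1)** Let $0<\epsilon<\pi/2$. A diagonal $B$ has $\phi(B)\le\pi-\epsilon$ if and only if its entries lie in $\mathbf{sec}(\alpha-\pi,\alpha)$ for some $\alpha\in[\epsilon,\pi-\epsilon]$. This holds because $W(B)$ is the convex hull of the entries.

**(P2)** Every eigenvalue $\nu$ of $A$ has $|\angle\nu|\le\psi(A)$. To see this, take $B=-\nu^{-1}I$.

**(P3)** $\overline\psi(A)\le\phi(DAD^{-1})$ for every scaling. To see this, use the multiplier $D^{-2}$ and note that $AD^{-2}$ is congruent to $DAD^{-1}$.

**Definition 2.** A square matrix $T$ is *damped* if $T_{\mathcal I}+Z$ is invertible for every nonempty principal submatrix $T_{\mathcal I}$ and every diagonal $Z$ with $\operatorname{Im}Z\ge0$. This forces $\operatorname{Im}T_{kk}>0$. We call $T$ *normalized* if it is damped and every $\operatorname{Im}T_{kk}=1$.

Principal submatrices of damped matrices are damped, as are their products with positive diagonal matrices. Let $T$ be normalized and $\operatorname{Im}w=1$. *Eliminating* the index $v$ produces the matrix
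$$T'_{kl}:=T_{kl}-T_{kv}T_{vl}/w,\qquad k,l\ne v.$$
This is a Schur complement taken after a real shift of $T_{vv}$, so it is damped. We write
$$h_{kl}:=|T_{kl}T_{lk}|^{1/2},\qquad h'_{kl}:=|T'_{kl}T'_{lk}|^{1/2},\qquad \sigma_{kl}:=(\operatorname{Im}T'_{kk}\operatorname{Im}T'_{ll})^{1/2}.$$
These numbers do not change under scaling, and the matrix $(T'_{kl}/\sigma_{kl})$ is normalized.

**Lemma 1.** Let $T$ be normalized. For any set of at most three indices, some scaling satisfies $|T_{kl}-\overline{T_{lk}}|\le2$ on that set. If the set is $\{k,l,v\}$, the same scaling satisfies $|T'_{kl}-\overline{T'_{lk}}|\le2\sigma_{kl}$ for every elimination of $v$.

*Proof.* Restrict $T$ to the set and put $U=(T-jI)(T+jI)^{-1}$. For diagonal $X$ with $\|X\|\le1$,
$$(I-XU)(T+jI)=(I-X)T+j(I+X).$$
A row with $x_k=1$ is $2j$ times a row of $I$. Every other row is a nonzero multiple of a row of $T+Z$, where $z_k=j(1+x_k)/(1-x_k)$ has $\operatorname{Im}z_k\ge0$. Hence $I-XU$ is invertible.

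By Theorem A, some scaling has $\|U\|<1$, which is equivalent to $\operatorname{Im}T>0$. This inequality survives real diagonal shifts and Schur complements. The conclusions follow from the positivity of the $2\times2$ principal minors of $\operatorname{Im}T$ and $\operatorname{Im}T'$. ∎

We call this a *local scaling*. Since $h_{kl}$ lies between $|T_{kl}|$ and $|T_{lk}|$, a local scaling satisfies
$$\big||T_{kl}|-h_{kl}\big|\le2,\qquad \big||T'_{kl}|-h'_{kl}\big|\le2\sigma_{kl}.\tag{2}$$

Two further consequences hold in every scaling. First, Lemma 1 gives $|\operatorname{Im}(T_{kv}T_{vk})|\le2h_{kv}$. Therefore, if $h_{kv}\le|w|$,
$$\operatorname{Im}T'_{kk}=1+y_k,\qquad y_k=-\operatorname{Im}(T_{kv}T_{vk}/w),\qquad |y_k|\le3h_{kv}/|w|.\tag{3}$$

Second, when $h_{kl}>0$ define $\gamma_{kl}:=\log(|T_{kl}|/h_{kl})=-\gamma_{lk}$. Write $T_{kl}=e^{\gamma_{kl}}z$ and $\overline{T_{lk}}=e^{-\gamma_{kl}}z'$. The numbers $z,z'$ have equal modulus and do not change under scaling. Hence $|z-z'|\le|T_{kl}-\overline{T_{lk}}|$ in every scaling, and so $|z-z'|\le2$. Direct calculation gives
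$$\big|j(\operatorname{Im}T)_{kl}-\tanh(\gamma_{kl})(\operatorname{Re}T)_{kl}\big|=\frac{|z-z'|}{2\cosh\gamma_{kl}}\le1.\tag{4}$$

## IV. Scaling of Damped Matrices

We now pass from local scalings to a single global one. The obstructions are products of entries around *cycles*, that is, cyclic sequences of at least two distinct indices. A *chord* joins two nonconsecutive indices of a cycle. We need a precise estimate for short cycles and a coarser estimate that is uniform in the length.

**Lemma 2.** For each $m$ there is a constant $C_m$ with the following property. If a cycle of length $m$ in a normalized matrix has $h_e\ge t\ge C_m$ on every edge $e$, then $|\sum_e\gamma_e|\le C_m/t$.

*Proof.* The sum does not change under scaling. It vanishes for $m=2$, and (2) settles $m=3$. Let $m\ge4$ and $t\ge100$, and use induction. If some chord has $h\ge t/10$, it splits the cycle into two shorter cycles whose sums add up to the required sum.

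Otherwise, restrict $T$ to the cycle, label it $0,1,\dots,m-1$, and eliminate $0$ with $|w|=\max(h_{m-1,0},h_{01})$. By (3), every $\sigma_{kl}\le4$. For a surviving edge $(k,l)$, at least one endpoint is joined to $0$ by a chord. In the local scaling of $\{k,l,0\}$, (2) therefore gives $|T_{k0}T_{0l}/w|\le t/4$ and $h'_{kl}\ge t/2$. Both $\gamma_{kl}$ and its new value $\gamma'_{kl}$ are $O(1/t)$ in this scaling. Their difference does not change under scaling.

In the local scaling of $\{m-1,0,1\}$ we have $|T_{m-1,1}|\le t/10+2$ and $|T_{m-1,0}T_{01}/w|\ge0.98(t-2)$. Thus $h'_{m-1,1}\ge t/2$, and the invariant quantity $\gamma'_{m-1,1}-\gamma_{m-1,0}-\gamma_{01}$ is $O(1/t)$.

Normalizing $T'$ preserves $\gamma'$ and leaves a cycle of length $m-1$ with all $h\ge t/8$. The induction hypothesis completes the proof. ∎

**Lemma 3.** There are absolute constants $\beta\in(0,1/10]$ and $\Lambda\ge2$ with the following property. For every normalized $T$ and every $\lambda\ge\Lambda$, some scaling satisfies
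$$|T_{kl}|\le\exp(\theta)(h_{kl}+\lambda)\quad(k\ne l),\qquad\text{where }\theta=\theta(\lambda):=\beta^{-1}(\Lambda/\lambda)^\beta.$$

*Proof.* In this proof $C$ denotes absolute constants, independent of $\beta$ and $\Lambda$. We choose $\beta$ small first, and then $\Lambda$ large. Put
$$\hat h_{kl}=h_{kl}+\lambda,\qquad q_{kl}=|T_{kl}|/\hat h_{kl},\qquad\Omega(m)=(m-2)-(m-2)^{9/10}.$$
Then $\Omega(2)=\Omega(3)=0$, and $1/10\le\Omega(m)-\Omega(m-1)\le1$ for $m\ge4$. We will show that every cycle of length $m$ satisfies
$$\prod_e q_e\le\exp(\theta\,\Omega(m)).\tag{5}$$
This suffices. Indeed, let $D_{kk}$ be the largest product of the weights $q_e\exp(-\theta)$ along a walk ending at $k$, the empty walk included. By (5) this is finite, and $D_{kk}q_{kl}/D_{ll}\le\exp(\theta)$.

Inequality (5) holds for $m\le3$ by (2). Suppose that it fails for some $T$ and $\lambda$, and take a violating cycle with $m\ge4$ minimal over all $T$ and all $\lambda\ge\Lambda$. Restrict $T$ to this cycle. We will obtain a shorter violation by eliminating one index.

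*Step 1: Choice of $\lambda$ and of the index.* For this cycle, choose $\lambda\ge\Lambda$ to maximize $\sum_e\log q_e-\theta\,\Omega(m)$. This function tends to $-\infty$ as $\lambda\to\infty$, and its maximum is positive. Put $c_e=\lambda/\hat h_e\le1$. If $\lambda>\Lambda$, differentiation gives $\sum_ec_e=\beta\theta\,\Omega(m)$. If $\lambda=\Lambda$, then $\beta\theta=1$. In both cases $\sum_ec_e\le\beta\theta m$.

Label the cycle $0,\dots,m-1$. Put $d_k=\min(k,m-k)$, and let $d_e$ be the larger value of $d$ at the two ends of an edge $e$. Averaging over the choice of the index $0$ shows that we can arrange
$$\sum_ec_ed_e^{-6/5}\le C\beta\theta.\tag{6}$$
Let $h_+\ge h_-$ be the values of $\hat h$ on the two edges at $0$. By (6), $\lambda/h_-\le C\beta\theta$.

*Step 2: Chords are weak.* Put $f_k=\Omega(m)-\Omega(k+1)-\Omega(m-k+1)$. Then $f_1=f_{m-1}=0$. Since $(a+b)^{9/10}\le b^{9/10}+\frac9{10}a^{9/10}$ for $0<a\le b$, we have $f_k\ge d_k^{9/10}/20$ when $d_k\ge2$.

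By minimality, (5) holds for the cycles $(0,1,\dots,a)$ with $a\le m-2$ and $(0,b,\dots,m-1)$ with $b\ge2$. Multiply these two inequalities and divide by the violated one. With $l=k+1$, the choices $(a,b)=(k,k),(k,l),(l,k)$ give
$$q_{k0}q_{0k}\le\exp(-\theta f_k),\qquad 2\le k\le m-2,\tag{7}$$
$$q_{k0}q_{0l}/q_{kl}\le\exp(-\theta(f_k+f_l)/2),\qquad 1\le k\le m-2,\tag{8}$$
$$q_{kl}q_{l0}q_{0k}\le\exp(\theta-\theta(f_k+f_l)/2),\qquad 2\le k\le m-3.\tag{9}$$
Here we used that the increments of $\Omega$ lie in $[0,1]$.

Define $r_k=\hat h_{0k}\exp(-\theta f_k/2)$. For $d_k\ge2$, (7) says that $h_{0k}\le r_k$. Rearranging this inequality gives
$$r_k\le\frac{\lambda}{\exp(\theta f_k/2)-1}\le C\lambda\min\big(\theta^{-1}d_k^{-9/10},\ \theta^{-2}d_k^{-9/5}\big).\tag{10}$$
For $d_k=1$ we have $r_k=\hat h_{0k}\le h_+$. Hence, if $\beta$ is small, $h_{0k}\le r_k\le h_+d_k^{-9/10}$ for every $k\neq0$.

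*Step 3: Elimination.* Eliminate $0$ with $w=\pm(h_+^2-1)^{1/2}+j$, and let $\mathbb E$ denote the average over the two signs. Then $|w|=h_+$ and $\mathbb E(1/w)=-j/h_+^2$. By (3),
$$|y_k|\le3d_k^{-9/10},\qquad\mathbb Ey_k\le d_k^{-9/5},\qquad\sigma_{kl}\le4.\tag{11}$$
The normalized version of $T'$ has weights $q'_{kl}=|T'_{kl}|/(h'_{kl}+\lambda\sigma_{kl})$.

Consider a surviving edge $e=(k,l)$, so that $d_e\ge2$. Write $T'_{kl}=(1-x_e)T_{kl}$ and $\tau_e=|1-x_e|$. By (8) and (10),
$$|x_e|\le\xi_e:=\frac{r_kr_l}{h_+\hat h_e}\le C\theta^{-1}c_ed_e^{-9/5}.$$
By (6), $\sum_e\xi_e\le C\beta$ and $\xi_e\le C\beta d_e^{-3/5}\le1/2$. We have
$$\log\frac{q_e}{q'_e}\le\frac{q_e}{q'_e}-1=a_e+c_e\Big(\frac{\sigma_e}{\tau_e}-1\Big),\qquad a_e:=\frac{h'_e/\tau_e-h_e}{\hat h_e}.\tag{12}$$

To bound the second term, use
$$\sigma_e\le1+(y_k+y_l)/2,\qquad 1/\tau_e\le1+\operatorname{Re}x_e+C\xi_e^2,\qquad|\mathbb Ex_e|\le\xi_e/\lambda.$$
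With (11), these give $\mathbb E(\sigma_e/\tau_e-1)\le Cd_e^{-6/5}+\xi_e/\lambda$. Since $1/\lambda\le\theta$, (6) shows that the second terms have total mean at most $C\beta\theta$.

We bound $a_e$ in two ways. In a local scaling, (2) gives $h'_e/\tau_e\le|T_{kl}|+16\le h_e+18$, so $a_e\le18/\lambda$. If $d_e\ge3$, then (9) also gives
$$(h'_e/\tau_e)^2=|T_{kl}T'_{lk}|/\tau_e\le\big(h_e^2+\exp(\theta)\xi_e\hat h_e^2\big)/\tau_e\le h_e^2+4\exp(\theta)\xi_e\hat h_e^2.$$
Since $\xi_e\le r_kr_l/\lambda^2$, (10) then yields $a_e\le C\exp(\theta)\theta^{-2}d_e^{-9/5}$. The geometric mean of the two bounds, with weights $1/4$ and $3/4$, gives
$$a_e\le C\exp(\theta)\theta^{-3/2}\lambda^{-1/4}d_e^{-27/20}.$$
For $d_e=2$ this follows from the first bound alone. Now $\theta\le1/\beta$ and $\lambda^{-1/4}\le\Lambda^{-1/4}(\beta\theta)^{5/2}$. Thus $\sum_ea_e\le\beta\theta$ once $\Lambda$ is large in terms of $\beta$.

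*Step 4: The new edge.* Put $X=|T_{m-1,0}T_{01}|/h_+=q_{m-1,0}q_{01}h_-$. Applying (5) to the cycle $(1,\dots,m-1)$ of $T$ gives $q_{m-1,1}\le q_{m-1,0}q_{01}\exp(-\theta f_2)$. The derivation of (10) applies to every chord, so $\hat h_{m-1,1}\exp(-\theta f_2/2)\le C\lambda/\theta$. Hence $|T_{m-1,1}|\le C\beta X\le X/2$, and $\tau:=|T'_{m-1,1}|/X\ge1/2$.

In the local scaling of $\{m-1,0,1\}$, (2) gives $X\le h_-$ and $h'_{m-1,1}/\tau\le X+16$. Therefore
$$\frac{q_{m-1,0}q_{01}}{q'_{m-1,1}}=\frac{h'_{m-1,1}+\lambda\sigma_{m-1,1}}{\tau h_-}\le1+\frac{16\lambda}{h_-}\le1+C\beta\theta.$$

Combining this with (12), the logarithm of the cycle product falls on average by at most $C\beta\theta\le\theta/10$. For one of the two signs, the new product exceeds $\exp(\theta\,\Omega(m-1))$. This contradicts the minimality of $m$. ∎

The next lemma converts the entrywise estimates into an estimate in operator norm.

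**Lemma 4.** For each $\delta\in(0,1)$ there are $c,R_0>0$ with the following property. Let $R\ge R_0$ and $n\le R^{1-\delta}$. Suppose that $S\in\mathbb C^{n\times n}$ agrees off the diagonal with a normalized matrix, that $|\operatorname{Im}S_{kk}|\le1$, and that $\rho(S)\le R$. Then some scaling of $S$ lies within $R^{1-c}$ of a normal matrix with the same eigenvalues.

*Proof.* Constants may now depend on $\delta$, and $R$ is large. Put $\lambda=R^{\delta/4}$ and scale $S$ as in Lemma 3. Let $X=\max(R,\|S\|)$. For $k\neq l$ we have $|S_{kl}|\le3(h_{kl}+\lambda)$ and $h_{kl}\le X$. Moreover, $|\gamma_{kl}|\le C\lambda^{-\beta}$ whenever $h_{kl}\ge\lambda^2$.

Set $J=\lceil2/\delta\rceil$, $r=\lceil8J/(\beta\delta)\rceil$ and $t_i=\lambda^2X^{i/J}$. For $0\le i<J$, apply Theorem B to the graph of pairs with $h_{kl}\ge t_i$. Assign to each $k$ a set $U_i(k)$ containing $k$ and its neighbours. For each set $U$ and each $k\in U$, let $g^U_k$ be the sum of $\gamma$ along a fixed shortest path from $k$ to the centre of $U$. Then $|g_k^U|\le C\lambda^{-\beta}$.

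Let $\chi_i(k,l)$ be $1$ if $l\in U_i(k)$, and $0$ otherwise. Let $\Gamma_i(k,l)$ be $\tanh(g^U_k-g^U_l)$ if $l\in U=U_i(k)$, and $0$ otherwise. Define
$$\Gamma(k,l)=\sum_{i<J}\Gamma_i(k,l)\prod_{i<i'<J}\big(1-\chi_{i'}(k,l)\big).$$

For any matrix $Y$, group the rows of $\chi_i\circ Y$ according to $U_i(k)$. Each group is a submatrix of $Y$, and each column occurs in at most $2rn^{1/r}$ groups. Hence $\|\chi_i\circ Y\|\le(2rn^{1/r})^{1/2}\|Y\|$.

Entrywise multiplication by $g_k^U-g_l^U$ is a commutator with a diagonal matrix, so it has norm at most $C\lambda^{-\beta}$. By the power series of $\tanh$, the same is true of $\tanh(g_k^U-g_l^U)$. Grouping rows in the same way, we obtain
$$\|\Gamma\circ\operatorname{Re}S\|\le Cn^{J/r}\lambda^{-\beta}X.$$

We claim that every entry of $j\operatorname{Im}S-\Gamma\circ\operatorname{Re}S$ has modulus at most $C(\lambda^2+X^{1/J})$. This is immediate on the diagonal and when $h_{kl}<\lambda^2$. Otherwise, let $i$ be the largest index with $\chi_i(k,l)=1$, and put $U=U_i(k)$. Then $h_{kl}<t_{i+1}$ and $\Gamma(k,l)=\tanh(g_k^U-g_l^U)$. The edge $(k,l)$ and the two paths to the centre form a closed walk of length at most $4r$. Splitting it into cycles and applying Lemma 2 gives
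$$|\gamma_{kl}-(g^U_k-g^U_l)|\le\frac{C}{\min(t_i,h_{kl})}\le\frac{CX^{1/J}}{h_{kl}}.$$
Since $|(\operatorname{Re}S)_{kl}|\le6h_{kl}$, the claim follows from (4). Consequently,
$$\|\operatorname{Im}S\|\le C\big(n^{J/r}\lambda^{-\beta}X+n\lambda^2+nX^{\delta/2}\big)\le CR^{-\beta\delta/8}X.$$

We finish with a triangular truncation argument of the kind used by Kahan [14]. In a Schur basis, $S$ is a diagonal matrix plus the strictly upper triangular part $S_+$ of $2j\operatorname{Im}S$. Repeated bisection writes $S_+$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of blocks with disjoint rows and columns. Thus, with $c=\beta\delta/10$,
$$\|S_+\|\le2\lceil\log_2n\rceil\|\operatorname{Im}S\|\le R^{-c}X/2.$$
It follows that $X\le R+X/2$. Hence $X\le2R$ and $\|S_+\|\le R^{1-c}$. ∎

## V. Phase Compression

We next construct a positive definite network with $N$ independently perturbed channels and one port. The port response stays in a narrow sector even when the perturbation has phase index $\pi-O(1/N)$. The network is a classical Pick matrix. Its use here was suggested by the rank-one commutation relations of the Calogero–Moser and Ruijsenaars–Schneider Lax matrices [15].

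Fix rational numbers $s,\eta\in(0,1)$ and an integer $\tau>9s^{-1}\log(1/\eta)$. For an integer $N>\tau/s$, put
$$p_0=N(-1+js),\qquad p_k=(N+k)(1+j\tau/N),\quad k=1,\dots,N.$$
Let $\epsilon=\arctan(\tau/N)$ and $\zeta=\arctan s$. Then $\epsilon<\zeta$, $\angle p_0=\pi-\zeta$ and $\angle p_k=\epsilon$. The matrix
$$P=\Big(\frac{j}{p_k-\overline{p_l}}\Big)_{k,l=0}^N=\begin{bmatrix}P_{00}&v^*\\ v&H\end{bmatrix}$$
is positive definite, being the Gram matrix of the functions $e^{jp_kt}$ on $t>0$. Hence $E:=vv^*/P_{00}$ satisfies $0\le E\le H$. For diagonal $B$, define the port response
$$g(B):=1-v^*B(I+HB)^{-1}v/P_{00}.$$

**Lemma 5.**

1. $\|H\|$ and $\|H^{-1}\|$ are bounded independently of $N$.
2. As $b$ ranges over $(0,\infty)$, $g(bI)$ takes every value in $(\eta^2,1)$.
3. If $B$ is diagonal and $\phi(B)\le\pi-\epsilon$, then $I+HB$ is invertible and $g(B)\in\mathbf{sec}(-\zeta,\zeta)$.

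*Proof.* For distinct $k,l\ge1$ we have $\tau\le\operatorname{Im}p_k\le2\tau$ and
$$\frac{|p_k-\overline{p_l}|^2}{|p_k-p_l|^2}\le1+\frac{16\tau^2}{(k-l)^2}.$$
The product over $l\ne k$ is bounded independently of $N$, so Theorem C gives part 1.

For part 2, the function $g(bI)$ is real and continuous on $[0,\infty)$, and $g(0)=1$. Since $|p_0-\overline{p_k}|^2\le18N^2$, Cauchy's determinant formula gives
$$\lim_{b\to\infty}g(bI)=\frac{\det P}{P_{00}\det H}=\prod_{k=1}^N\Big(1-\frac{4\operatorname{Im}p_0\operatorname{Im}p_k}{|p_0-\overline{p_k}|^2}\Big)\le e^{-2s\tau/9}<\eta^2.$$

For part 3, a nonzero solution of $y=-HBy$ would give $y^*By=-(By)^*H(By)<0$. This is impossible when $\phi(B)<\pi$, so $I+HB$ is invertible.

Now let $y=(I+HB)^{-1}v$, and let $u$ be the column vector $(1,-By)$. Then $Pu=(P_{00}g(B),y)$. For any complex numbers $f_0,\dots,f_N$,
$$P_{00}\operatorname{Im}(f_0g(B))-\sum_{k\ge1}\operatorname{Im}(f_k\overline{b_k})|y_k|^2=\sum_{k,l\ge0}\overline{u_k}u_l\,\frac{f_k-\overline{f_l}}{2j}\,P_{kl}.\tag{13}$$
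The right side is nonnegative for three choices:

- If $f_k$ is a constant $f$ with $\operatorname{Im}f\ge0$, it equals $(\operatorname{Im}f)u^*Pu$.
- If $f_k=p_k$, it equals $\frac12|\sum_l u_l|^2$.
- If $f_k=-1/p_k$, it equals $\frac12|\sum_l u_l/\overline{p_l}|^2$.

If all $b_k\in\mathbf{sec}(\epsilon-\pi,\epsilon)$, use $f_k=e^{j\epsilon}$ and then $f_k=p_k$. In both cases $\operatorname{Im}(f_k\overline{b_k})\ge0$, so $\operatorname{Im}(f_0g(B))\ge0$. The two inequalities give $g(B)\in\mathbf{sec}(-\epsilon,\zeta)$. If all $b_k\in\mathbf{sec}(-\epsilon,\pi-\epsilon)$, the choices $f_k=e^{j(\pi-\epsilon)}$ and $f_k=-1/p_k$ give $g(B)\in\mathbf{sec}(-\zeta,\epsilon)$.

By (P1), a general $B$ equals $z_0B_0$, where $B_0$ belongs to the first case and $z_0\in\mathbf{sec}(0,\pi-2\epsilon)$. The rational function $z\mapsto g(zB_0)$ has no pole in this closed sector. It has a finite limit at infinity, because the principal submatrices of $H$ are invertible. The two boundary rays correspond to the two cases above, so they are mapped into the convex set $\mathbf{sec}(-\zeta,\zeta)$. By the maximum principle for harmonic functions, the whole sector is mapped into that set. ∎

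We now couple copies of this network through a graph. The encoding of cuts by a determinant follows the idea of Poljak and Rohn [4]. Let $L$ be the Laplacian of a graph with $m$ vertices and maximum cut size $\operatorname{mc}$. For rational $t>0$, define
$$M=\begin{bmatrix}0&\mathbf1\mathbf1^{\mathrm T}/(4t)\\ L&0\end{bmatrix},\qquad A=I_{2m}\otimes\Big(H-\frac{E}{1+\eta}\Big)+\frac{2\eta}{(1+\eta)^2}\,M\otimes E.\tag{14}$$
The size of $A$ is $n=2mN$. Put $r=(1-\eta)/(1+\eta)$.

**Lemma 6.**

1. $\|A\|,\|A^{-1}\|\le C(1+\|M\|)$, where $C$ depends only on $s,\eta,\tau$.
2. If $(1+s)^2\operatorname{mc}<t$, then $\psi(A)\le\tau/N$.
3. If $r^2\operatorname{mc}>t$, then $\psi(A)=\pi$.

*Proof.* Since $L\mathbf1=0$, we have $M^2=0$. The matrix $H_0=H-E/(1+\eta)$ lies between $\eta H/(1+\eta)$ and $H$, and
$$A^{-1}=I\otimes H_0^{-1}-\frac{2\eta}{(1+\eta)^2}M\otimes H_0^{-1}EH_0^{-1}.$$
Part 1 follows from Lemma 5.

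Let $B=\operatorname{blkdiag}(B_1,\dots,B_{2m})$ be diagonal with $\phi(B)\le\pi-\epsilon$, and put $F=\operatorname{diag}(g(B_i))$. We have $A=I\otimes H-Q\otimes E$, where $Q=(I-(1-r)M)/(1+\eta)$. Therefore
$$\det(I+AB)=\det\big(I-Q(I-F)\big)\prod_i\det(I+HB_i).$$
Using $M^2=0$, we also have
$$(1+\eta)(I-rM)\big(I-Q(I-F)\big)=(F+\eta I)-M(F-\eta I).$$
Write $(F-\eta I)(F+\eta I)^{-1}=\operatorname{diag}(x,y)$, with $x,y\in\mathbb C^m$. Then $I+AB$ is singular if and only if
$$\det\big(I-M\operatorname{diag}(x,y)\big)=1-\frac1{4t}\sum_{k,l}L_{kl}\,y_kx_l=0.\tag{15}$$

For $g\in\mathbf{sec}(-\zeta,\zeta)$, the number $(g-\eta)/(g+\eta)$ has modulus at most $1$. Its imaginary part $2\eta\operatorname{Im}g/|g+\eta|^2$ has modulus at most $s$. For real $u,u'\in[-1,1]^m$, convexity and the Cauchy–Schwarz inequality give $|u^{\mathrm T}Lu'|\le4\operatorname{mc}$. Splitting $x$ and $y$ into real and imaginary parts yields $|y^{\mathrm T}Lx|\le4(1+s)^2\operatorname{mc}$. In part 2, equation (15) is thus impossible, and $\psi(A)\le\epsilon\le\tau/N$.

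By Lemma 5, positive blocks $B_i=b_iI$ realize every pair $x,y\in(-r,r)^m$. In part 3, take $x=y$ to be $\sqrt{t/\operatorname{mc}}$ times the sign vector of a maximum cut. Then (15) holds with $\phi(B)=0$. ∎

## VI. Main Results

Our first result shows that every exponent $a>1$ suffices in Problem 1.

**Theorem 1.** For every $\delta>0$ there are $c,\epsilon_0,C>0$ such that the following hold for all $n$ and all invertible $A\in\mathbb C^{n\times n}$.

1. If $\psi(A)<\epsilon\le\min(\epsilon_0,n^{-1-\delta})$, then some scaling of $A$ lies within $\rho(A)\epsilon^c$ of a positive definite matrix whose eigenvalues are the moduli of those of $A$.
2. If $\psi(A)<n^{-1-\delta}$, then $\overline\psi(A)\le C\kappa(A)\psi(A)^c$.

*Proof.* Multiply $A$ by a positive number so that $\rho(A)=1/2$. Put $R=1/(2\epsilon)$ and $S=RA(I+A)^{-1}$. Then $\rho(S)\le R$.

Suppose that some $S_{\mathcal I}+Z$ is singular, where $Z$ is diagonal and either all $\operatorname{Im}z_k\ge1/2$ or all $\operatorname{Im}z_k\le-1/2$. Let $Y$ be $Z^{-1}$ extended by zeros, and put $B=I+RY$. Then $I+AB=(I+A)(I+SY)$ is singular.

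The entries of $B$ are $1$ and the numbers $(z_k+R)/z_k$, whose phases all have the same sign. The modulus of each phase is the angle subtended at $z_k$ by the segment $[-R,0]$. This is at most $2\arctan R\le\pi-\epsilon$. Hence $\phi(B)\le\pi-\epsilon$, which contradicts $\psi(A)<\epsilon$.

It follows that $|\operatorname{Im}S_{kk}|<1/2$, and that $S+j\operatorname{diag}(1-\operatorname{Im}S_{kk})$ is normalized. For small $\epsilon_0$ we also have $n\le R^{1-\delta'}$, where $\delta'=\delta/(2+2\delta)$. By Lemma 4, some scaling of $S/R$ lies within $R^{-c'}$ of a normal matrix $S_0$, for some $c'>0$ depending only on $\delta$. The eigenvalues of $S_0$ are $\nu/(1+\nu)$, where $\nu$ runs over the eigenvalues of $A$.

Since $A=(I-S/R)^{-1}-I$ and $\|(I-S_0)^{-1}\|\le3/2$, the same scaling of $A$ lies within $O(R^{-c'})$ of a normal matrix with eigenvalues $\nu$. By (P2), replacing each $\nu$ by $|\nu|$ moves that matrix by at most $\epsilon$. Taking $c<\min(c',1)$ and $\epsilon_0$ small proves part 1.

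If $\kappa(A)\epsilon^c<1$, part 1 and (P3) give $\overline\psi(A)\le\arcsin(\kappa(A)\epsilon^c)$. Thus $\overline\psi(A)\le\pi\kappa(A)\epsilon^c$ in all cases. When $\psi(A)<\epsilon_0$, let $\epsilon$ decrease to $\psi(A)$. When $\psi(A)\ge\epsilon_0$, part 2 is trivial with $C=\pi\epsilon_0^{-c}$. ∎

**Remark 1.** Part 2 involves only the ratio of the largest to the smallest eigenvalue modulus. The matrix may be far from normal, and may be badly scaled initially.

Our second result answers Problem 2 for every exponent $a<1$.

**Theorem 2.** There is an absolute constant $K$ such that, for every fixed $\delta\in(0,1)$, the following problem is NP-hard. The input is a matrix $A\in\mathbb C^{n\times n}$, whose entries have rational real and imaginary parts, with $\|A\|\|A^{-1}\|\le K$. The task is to distinguish $\psi(A)\le n^{-1+\delta}$ from $\psi(A)=\pi$.

*Proof.* We reduce from Theorem D. Fix $s$ and $\eta$ so that $(1+s)^2(1-\xi)<1$ and $r^2(1+\xi)>1$, and then fix $\tau$. A 3-regular graph on $m$ vertices has $\operatorname{mc}\ge3m/4$, so we may assume that $t\ge m/2$. Then $\|M\|\le6$.

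Take $N=N_0m^{\lceil1/\delta\rceil}$, where the constant $N_0$ is large enough that $N>\tau/s$ and $n^\delta\ge2m\tau$. The matrix (14) can be computed in polynomial time. By Lemma 6, its condition number is bounded by an absolute constant. If the maximum cut is small, then $\psi(A)\le2m\tau/n\le n^{-1+\delta}$. If it is large, then $\psi(A)=\pi$. ∎

A valid test can never certify a positive margin when $\psi(A)=\pi$. Unless P = NP, every valid polynomial-time test therefore fails to certify any margin for some well-conditioned matrices whose true margin is at least $\pi-n^{-1+\delta}$.

## VII. Example

For the multiplier bound, the failure needs no complexity assumption and already occurs at order $1/n$.

**Theorem 3.** There are absolute constants $C,K$ such that, for all sufficiently large $n$, some $A\in\mathbb C^{n\times n}$ satisfies
$$\|A\|\|A^{-1}\|\le K,\qquad\psi(A)\le C/n,\qquad\overline\psi(A)=\pi.$$

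*Proof.* Use (14) for the triangle, so that $L=3I-\mathbf1\mathbf1^{\mathrm T}$, $\operatorname{mc}=2$ and $n=6N$. Take
$$s=1/50,\qquad\eta=1/100,\qquad\tau=2100,\qquad t=21/10.$$
Then $2(1+s)^2<t<9r^2/4$. Lemma 6 gives the first two assertions.

For the third, we show that the loop becomes singular when each scalar perturbation is replaced by a suitable positive definite $2\times2$ matrix. Put
$$X_k=\frac{2\sqrt t}{3}\begin{bmatrix}\cos(2\pi k/3)&\sin(2\pi k/3)\\ \sin(2\pi k/3)&-\cos(2\pi k/3)\end{bmatrix},\qquad k=1,2,3.$$
These symmetric matrices have eigenvalues in $(-r,r)$. They satisfy $\sum_kX_k=0$ and $X_k^2=(4t/9)I_2$, so $\sum_{k,l}L_{kl}X_kX_l=4tI_2$.

By Lemma 5, there is a positive definite $V_k$ that the function $b\mapsto(g(bI)-\eta)/(g(bI)+\eta)$ maps to $X_k$ under the functional calculus. Let $\hat B$ be block diagonal, with blocks $I_N\otimes V_k$ in positions $k$ and $k+3$. The calculation leading to (15) applies to $A\otimes I_2$ and $\hat B$, with $x_k=y_k=X_k$. It shows that $I+(A\otimes I_2)\hat B$ is singular, because $I_2-(4t)^{-1}\sum_{k,l}L_{kl}X_kX_l=0$. Thus there is $u\ne0$ with
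$$(A\otimes I_2)u=-\hat B^{-1}u.$$

Any multiplier $D$ in (1) is invertible and has $\phi(D)<\pi/2$. Write $u=(D\otimes I_2)z$. Let $\hat B_i$ be the $i$th diagonal $2\times2$ block of $\hat B$, and let $z_i\in\mathbb C^2$ be the matching part of $z$. Then
$$z^*(AD\otimes I_2)z=-\sum_{i=1}^nD_{ii}\,z_i^*\hat B_i^{-1}z_i.$$
The right side is nonzero, and its phase has modulus at least $\pi-\phi(D)$. Since $W(AD\otimes I_2)=W(AD)$, we obtain $\phi(AD)+\phi(D)\ge\pi$. Hence $\overline\psi(A)=\pi$.

For other values of $n$, append an identity block of size at most five. This preserves the bound on $\psi$ and keeps the condition number bounded. The vector $u$ extends by zeros. ∎

Theorems 1 and 3 resolve Problem 1 for all $a\ne1$. Fix a sufficiently large bound on the condition number. Among matrices with $\psi(A)\le n^{-a}$, the supremum of $\overline\psi(A)$ tends to $0$ when $a>1$. It equals $\pi$ for all large $n$ when $a<1$.

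## VIII. Conclusion

For well-conditioned complex matrices and diagonal perturbations, the multiplier bound of [11] certifies almost the full phase margin when the structured phase index is below $n^{-1-\delta}$. It can certify nothing when the index is of order $1/n$. Unless P = NP, no polynomial-time method lowers this exponent.

The results are asymptotic, and the constants have not been optimized. We have not determined the best exponent $c$ in Theorem 1, or whether $\psi=o(1/n)$ already forces $\overline\psi\to0$. The examples are complex, as frequency responses generally are, and the threshold for real matrices may differ.

## Appendix

**Theorem A** (Doyle [1]). Let $U$ be a complex square matrix of size at most three. If $I-XU$ is invertible for every complex diagonal $X$ with $\|X\|\le1$, then some scaling of $U$ has norm less than $1$.

**Theorem B** (Awerbuch and Peleg [16]). For every graph on $n$ vertices and every integer $r\ge1$, there is a family of vertex sets with three properties. Each vertex lies in some set together with all its neighbours. Each set has a centre within graph distance $2r-1$ of all its vertices. No vertex lies in more than $2rn^{1/r}$ sets.

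**Theorem C** (Shapiro and Shields [17], half-plane form). Let $p_1,\dots,p_N$ lie in the open upper half-plane, and suppose that $\prod_{l\ne k}|p_k-p_l|/|p_k-\overline{p_l}|\ge d>0$ for every $k$. Then the eigenvalues of the matrix with entries $2j(\operatorname{Im}p_k\operatorname{Im}p_l)^{1/2}/(p_k-\overline{p_l})$ lie between positive constants depending only on $d$.

**Theorem D** (Berman and Karpinski [18]). There is $\xi\in(0,1)$ such that, given a 3-regular graph and a rational $t>0$, it is NP-hard to distinguish $\operatorname{mc}\le(1-\xi)t$ from $\operatorname{mc}\ge(1+\xi)t$.
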